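# Near-Optimal Complexity of Lower-Level Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints in the lower level of a bilevel problem make the upper-level objective nonsmooth. For a strongly convex lower level over an arbitrary closed convex set, Shi, Chang and Gu (2024) defined $(\delta,\epsilon)$-stationarity through the generalized Jacobian of the projection. They reported a complexity of $\tilde{\mathcal O}(d_2^2\epsilon^{-4})$, where $d_2$ is the lower-level dimension. Under the same assumptions and for the same criterion, we show that a single-loop single-timescale method needs only $\mathcal O(\delta^{-1}\epsilon^{-2}+\epsilon^{-3})$ iterations. The bound is dimension-free, and an iteration uses two projections and no second derivatives. We also prove that, for $\epsilon\le1/\mathrm{polylog}(1/\delta)$, every randomized algorithm needs $\tilde\Omega(\delta^{-1}\epsilon^{-2})$ projections, even if it knows both objectives completely. The bounds match up to logarithmic factors when $\delta\le\epsilon$. A nearly linear dependence on $1/\delta$ is unavoidable already in dimension $\mathcal O(\log^2(1/\delta))$.

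## 1. Introduction

Hyperparameter selection, meta-learning and leader–follower games all optimize one objective at the solution of another. When the inner variable is restricted to a closed convex set $\mathcal Y\subseteq\mathbb R^{d_2}$, this gives the lower-level constrained bilevel optimization (LCBO) problem

$$\min_{x\in\mathbb R^{d_1}}F(x)=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y).\tag{1}$$

Without constraints, and with smooth objectives and strongly convex $g(x,\cdot)$, the function $F$ is smooth. An $\epsilon$-stationary point can then be found by implicit differentiation (Ghadimi & Wang, 2018), or with $\tilde{\mathcal O}(\epsilon^{-2})$ gradient evaluations (Chen et al., 2023). With constraints, $F$ need not be differentiable. Table 1 lists three criteria that have been used instead.

The first is stationarity of a penalized problem (Shen et al., 2023; Kwon et al., 2024). Kwon et al. obtain the rate $\mathcal O(\epsilon^{-3})$. They relate the penalty gradient to $\nabla F$ under linear independence of the active constraints (LICQ) and strict complementarity. Jiang et al. (2025) report faster rates for the penalized problem under regularity conditions on the constraints.

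The second is Goldstein stationarity of $F$. Kornowski et al. (2024) reach it for linear constraints, and Kornowski (2026) gives a tight lower bound for general Lipschitz functions.

The third is due to Shi et al. (2024) and builds on nonsmooth implicit differentiation (Bolte et al., 2021). It keeps the implicit hypergradient formula at $(x,y^*(x))$ and relaxes only the Jacobian of the projection. It applies to every closed convex set without a constraint qualification, and it is the criterion studied here. We know of no improvement on the rate of their method DMLCBO, and of no lower bound for this criterion. Bilevel lower bounds such as those of Chen et al. (2025) count derivatives of unknown objectives and do not involve $\delta$.

**Table 1.** Guarantees for LCBO. Rates for different criteria are not directly comparable.

| Work | Lower-level constraint | Criterion | Complexity |
|---|---|---|---|
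| Kwon et al. (2024) | Compact convex set | Penalty gradient | $\mathcal O(\epsilon^{-3})$ |
| Kornowski et al. (2024) | Linear, LICQ | Goldstein | $\tilde{\mathcal O}(d_1\delta^{-1}\epsilon^{-3})$ |
| Shi et al. (2024) | Closed convex set | Definition 2.3 | $\tilde{\mathcal O}(d_2^2\epsilon^{-4})$ reported; see Section 2.3 |
| **Theorem 4.1** | Closed convex set | Definition 2.3 | $\mathcal O(\delta^{-1}\epsilon^{-2}+\epsilon^{-3})$ |
| **Theorem 4.3** | Closed convex set | Definition 2.3 | $\tilde\Omega(\delta^{-1}\epsilon^{-2})$ |

Our contributions are the following.

1. We show that the gradient of the value-function penalty is close to a generalized hypergradient at every point and for every closed convex set.
2. We deduce a dimension-free bound for a single-loop single-timescale method. The penalty and the update scheme come from the works above and from Kwon et al. (2023). The guarantee is new.
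3. We prove a lower bound for all randomized algorithms that is nearly matching for $\delta\le\epsilon$. This is the main technical part of the paper.
4. We show that no algorithm can succeed with a number of projections polynomial in $d_1$, $d_2$, $1/\epsilon$ and $\log(1/\delta)$.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{co}$ for the convex hull, and $\mathbf 1$ for the all-ones vector. The projection onto $\mathcal Y$ is $\mathcal P$, and $\partial\mathcal P$ is its Clarke Jacobian.

### 2.1 Lower-level Constrained Bilevel Optimization

The set $\mathcal Y$ is nonempty, closed and convex. We use the assumptions of Shi et al. (2024).

**Assumption 2.1.** The maps $\nabla_xf$ and $\nabla_yf$ are $L_f$-Lipschitz, and $\|\nabla_yf\|\le C_{fy}$.

**Assumption 2.2.** The function $g$ is twice continuously differentiable, with $\mu_gI\preceq\nabla^2_{yy}g\preceq L_gI$ for some $\mu_g>0$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$. The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L_2$-Lipschitz.

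We put $L=\max\{L_g,C_{gxy}\}$, $\kappa=L/\mu_g$ and $D=C_{fy}/\mu_g$.

### 2.2 Review of the Generalized Hypergradient

Fix $\eta>0$ and let $z^*=y^*(x)-\eta\nabla_yg(x,y^*(x))$, so that $y^*(x)=\mathcal P(z^*)$. Let $\partial_\delta\mathcal P(z)=\mathrm{co}\bigcup_{\|z'-z\|\le\delta}\partial\mathcal P(z')$.

**Definition 2.3** (Shi et al., 2024). With all derivatives evaluated at $(x,y^*(x))$, let

$$\bar\partial_\delta F(x)=\Big\{\nabla_xf-\eta\nabla^2_{xy}g\,H^\top\big[I-(I-\eta\nabla^2_{yy}g)H^\top\big]^{-1}\nabla_yf:\ H\in\partial_\delta\mathcal P(z^*)\Big\}.$$

The point $x$ is $(\delta,\epsilon)$-stationary if $\mathrm{dist}(0,\bar\partial_\delta F(x))\le\epsilon$.

We use three standard facts.

- **(P1)** Every $H\in\partial_\delta\mathcal P(z)$ is symmetric with $0\preceq H\preceq I$, because $\mathcal P$ is the 1-Lipschitz gradient of a convex function.
- **(P2)** If $\|z'-z\|\le\delta$, then $\mathcal P(z')-\mathcal P(z)=H(z'-z)$ for some $H\in\partial_\delta\mathcal P(z)$. This is the mean value theorem of Clarke (1990, Proposition 2.6.5).
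- **(P3)** Every $H\in\partial_\delta\mathcal P(z)$ satisfies $\|H(z-\mathcal P(z))\|\le\delta$. Indeed, $\mathcal P$ is constant along normal rays, so $\partial\mathcal P(z')$ annihilates $z'-\mathcal P(z')$, and $I-\mathcal P$ is nonexpansive.

### 2.3 Review of the Guarantee for DMLCBO

The main theorem of Shi et al. (2024) bounds the stationarity measure after $K$ iterations by a quantity of order $\sqrt G K^{-1/4}$. The number $G$ contains the initial gap divided by a step size. The full statement in their appendix requires this step size to be $\mathcal O(L_0^{-2})$, where $L_0$ has order $d_2/\delta$. Substituting it gives $K$ of order $d_2^4\delta^{-4}\epsilon^{-4}$.

The reported count $\tilde{\mathcal O}(d_2^2\epsilon^{-4})$ omits this factor and is presented as independent of $\delta$. Each iteration uses $\tilde{\mathcal O}(d_2)$ projections, so Theorem 4.3(ii) shows that such independence is impossible.

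## 3. Proposed Method

We first rewrite the hypergradient as the solution of a stable linear equation. We then show that a finite difference of two lower-level solutions nearly solves this equation. All proofs are in the appendix.

### 3.1 Hypergradient as the Solution of an Adjoint Equation

**Lemma 3.1.** Let $A\succeq\mu I$ with $\mu>0$, let $0\preceq H\preceq I$, and let $\eta>0$. Then $I-(I-\eta A)H$ is invertible, and the equation

$$u=H\big(u+\eta(b-Au)\big)\tag{2}$$

has the unique solution $u=R_Hb$, where $R_H=\eta H[I-(I-\eta A)H]^{-1}$. Moreover, $\|R_H\|\le1/\mu$.

Thus Definition 2.3 makes sense for every $\eta>0$. Its elements are the vectors $\nabla_xf-\nabla^2_{xy}g\,R_H\nabla_yf$, with $A=\nabla^2_{yy}g$.

### 3.2 Deterministic Smoothing

For $0<\sigma\le\sigma_0:=\mu_g/(2L_f+2L_2D)$, define

$$g_\sigma=g+\sigma f,\qquad y_\sigma(x)=\arg\min_{y\in\mathcal Y}g_\sigma(x,y),\qquad V(x)=g_\sigma(x,y_\sigma(x))-g(x,y^*(x)).$$

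The function $V/\sigma$ is the usual value-function penalty. The next lemma collects its standard properties.

**Lemma 3.2.** Under Assumptions 2.1 and 2.2:

1. $\|y_\sigma(x)-y^*(x)\|\le\sigma D$, the map $y^*$ is $\kappa$-Lipschitz, and $y_\sigma$ is $4\kappa$-Lipschitz.
2. $F-\sigma C_{fy}D\le V/\sigma\le F$.
3. $\nabla V(x)=\nabla_xg_\sigma(x,y_\sigma(x))-\nabla_xg(x,y^*(x))$, and this map is $10L\kappa$-Lipschitz.

### 3.3 Approximation of the Hypergradient

Let $C_0=(1+2\eta L)D$ and $C_1=(1+\kappa)(L_fD+L_2D^2/2)$.

**Proposition 3.3.** Under Assumptions 2.1 and 2.2, if $\sigma\le\min\{\sigma_0,\delta/C_0\}$, then for every $x$,

$$\mathrm{dist}\big(\nabla V(x)/\sigma,\ \bar\partial_\delta F(x)\big)\le C_1\sigma .$$

The active constraints may change arbitrarily between $y^*(x)$ and $y_\sigma(x)$. The mean value theorem absorbs all these changes into one matrix $H$.

### 3.4 Single-loop Method for LCBO

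**Algorithm 1.** Input: $x_0$, $y_0=\hat y_0\in\mathcal Y$, and parameters $\sigma,\gamma,K_0,K$. For $k=0,\dots,K_0+K-1$:

1. Set $y_{k+1}=\mathcal P\big(y_k-\frac1{2L}\nabla_yg_\sigma(x_k,y_k)\big)$.
2. Set $\hat y_{k+1}=\mathcal P\big(\hat y_k-\frac1{2L}\nabla_yg(x_k,\hat y_k)\big)$.
3. Set $G_k=\nabla_xg_\sigma(x_k,y_k)-\nabla_xg(x_k,\hat y_k)$.
4. Set $x_{k+1}=x_k$ if $k<K_0$, and $x_{k+1}=x_k-\gamma G_k$ otherwise.

Output: $\bar x$ drawn uniformly from $x_{K_0},\dots,x_{K_0+K-1}$.

## 4. Convergence Analysis

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\eta,\delta,\epsilon>0$. Suppose that $F(x_0)-\inf F\le\Delta$ and $\|y_0-y^*(x_0)\|\le R$. Set

$$\sigma=\min\Big\{\sigma_0,\frac\delta{C_0},\frac\epsilon{2C_1}\Big\},\qquad\gamma=\frac1{64L\kappa^2},\qquad K_0=\Big\lceil4\kappa\ln\Big(1+\frac{2R}{\sigma D}\Big)\Big\rceil .$$

Then Algorithm 1 satisfies

$$\mathbb E\,\mathrm{dist}(0,\bar\partial_\delta F(\bar x))\le\sqrt{\frac{128L\kappa^2\Delta/\sigma+148L^2\kappa D^2}{K}}+\frac\epsilon2 .$$

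In particular, for $\delta,\epsilon\le1$, the left side is at most $\epsilon$ after $\mathcal O(\delta^{-1}\epsilon^{-2}+\epsilon^{-3})$ iterations.

**Remark 4.2.** The step sizes do not depend on $\delta$, $\epsilon$ or the dimensions. The bound improves $d_2^4\delta^{-4}\epsilon^{-4}$ in every parameter. It also improves the reported count $\tilde{\mathcal O}(d_2^2\epsilon^{-4})$ whenever $\delta\ge\epsilon^2/d_2^2$.

Call a problem *linear-quadratic* if $g$ is quadratic and $f$ is a function of $x$ plus a linear function of $y$. The errors in the proof of Proposition 3.3 then vanish. One may take $\sigma=\min\{\sigma_0,\delta/C_0\}$, and the bound becomes $\mathcal O(\delta^{-1}\epsilon^{-2})$.

For the lower bound, an algorithm knows $f$ and $g$, may be randomized, and has unlimited computation. It accesses $\mathcal Y$ by evaluating $\mathcal P$ exactly at arbitrary points, and it may output any $x$.

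**Theorem 4.3.** For every $\bar\eta\ge1$ there is $c>0$ with the following property. Let $\eta\in[1/\bar\eta,\bar\eta]$, $0<\delta\le c$ and $0<\epsilon\le c\ln^{-6}(1/\delta)$. There are a linear-quadratic pair $(f,g)$ and a random closed convex set $\mathcal Y\ni0$ satisfying Assumptions 2.1 and 2.2 with

$$\mu_g=\tfrac1{36},\quad L_g=C_{gxy}=8,\quad L_f=C_{fy}=1,\quad F(0)-\inf F\le1,\quad\|y^*(0)\|\le1,$$

such that every algorithm using at most $T$ projections returns a $(\delta,\epsilon)$-stationary point with probability at most $1/10$. This holds with either of the following choices:

- **(i)** $T=c\,\delta^{-1}\epsilon^{-2}\ln^{-17}(1/\delta)$;
- **(ii)** $T=c\,\delta^{-1}\ln^{-5}(1/\delta)$, in dimensions $d_1,d_2=\mathcal O(\ln^2(1/\delta))$.

**Remark 4.4.** By averaging, each algorithm fails with probability at least $9/10$ on some fixed set. By Markov's inequality, Theorem 4.1 run at accuracy $\epsilon/2$ succeeds with probability at least $1/2$. Within the range of Theorem 4.3, the dimension-free complexity is therefore $\tilde\Theta(\delta^{-1}\epsilon^{-2})$ for $\delta\le\epsilon$. For linear-quadratic problems the condition $\delta\le\epsilon$ is not needed. The hard instances have a large $\|\nabla_yg\|$, which the assumptions allow and on which Theorem 4.1 does not depend.

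## 5. Conclusion

Two projected gradient sequences suffice to reach the stationarity criterion of Shi et al. (2024) at a dimension-free rate, and this rate is nearly optimal for $\delta\le\epsilon$. For general objectives and $\delta>\epsilon$, our bounds differ by a factor $\delta/\epsilon$ besides logarithms, and we leave this gap open. We make no claim about Goldstein stationarity of $F$, which is a different criterion.

# Appendix

## A. Proof of Lemma 3.1

Suppose that $u$ solves (2), and put $z=u+\eta(b-Au)$, so that $u=Hz$. Then

$$\eta\langle u,b-Au\rangle=\langle Hz,(I-H)z\rangle\ge0,$$

which gives $\|u\|\le\|b\|/\mu$.

If $z=(I-\eta A)Hz$, then $Hz$ solves (2) with $b=0$. Hence $Hz=0$ and $z=0$, which proves invertibility. Finally, (2) is equivalent to $u=Hz$ with $[I-(I-\eta A)H]z=\eta b$. ∎

## B. Proof of Lemma 3.2

The function $g_\sigma(x,\cdot)$ is $\mu_g/2$-strongly convex and $2L$-smooth. Also, $\nabla_yg_\sigma$ is $2L$-Lipschitz in $x$, and $\nabla_xg_\sigma$ is $2L$-Lipschitz in $y$.

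Adding the optimality conditions of $y^*$ and $y_\sigma$ gives $\mu_g\|y_\sigma-y^*\|^2\le\sigma C_{fy}\|y_\sigma-y^*\|$. Adding those at two values of $x$ gives the Lipschitz constants $L/\mu_g$ and $2L/(\mu_g/2)$. This proves part 1.

Part 2 follows from part 1 and the inequalities $\sigma f(x,y_\sigma)\le V(x)\le\sigma f(x,y^*)$.

The gradient formula is Danskin's theorem. To bound its variation, put $G(x,y,\hat y)=\nabla_xg_\sigma(x,y)-\nabla_xg(x,\hat y)$. Then

$$G(x,y,\hat y)=\sigma\nabla_xf(x,y)+\int_0^1\nabla^2_{xy}g\big(x,\hat y+t(y-\hat y)\big)(y-\hat y)\,dt .$$

When $\|y-\hat y\|\le\sigma D$, this map is Lipschitz in $x$ with constant $\sigma(L_f+L_2D)\le L$. It is always $2L$-Lipschitz in $y$ and $L$-Lipschitz in $\hat y$. Hence $\nabla V$ has Lipschitz constant at most $L+8L\kappa+L\kappa\le10L\kappa$. ∎

## C. Proof of Proposition 3.3

Fix $x$. Derivatives without arguments are taken at $(x,y^*)$, and $A=\nabla^2_{yy}g$. Let $z_\sigma=y_\sigma-\eta\nabla_yg_\sigma(x,y_\sigma)$. Then $y_\sigma=\mathcal P(z_\sigma)$, and

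$$\|z_\sigma-z^*\|\le(1+\eta L)\sigma D+\eta\sigma C_{fy}\le C_0\sigma\le\delta .$$

By (P2), there is $H\in\partial_\delta\mathcal P(z^*)$ with $y^*-y_\sigma=H(z^*-z_\sigma)$.

Put $u=(y^*-y_\sigma)/\sigma$, so that $\|u\|\le D$. Taylor's theorem gives

$$\frac{z^*-z_\sigma}\sigma=u+\eta(\nabla_yf+e-Au),\qquad\frac{\nabla V(x)}\sigma=\nabla_xf-\nabla^2_{xy}g\,u+e',$$

where $\|e\|,\|e'\|\le\sigma(L_fD+L_2D^2/2)$. By Lemma 3.1, $u=R_H(\nabla_yf+e)$. So $\nabla V(x)/\sigma$ differs from the element $\nabla_xf-\nabla^2_{xy}g\,R_H\nabla_yf$ of $\bar\partial_\delta F(x)$ by at most $\|e'\|+\kappa\|e\|\le C_1\sigma$. ∎

## D. Proof of Theorem 4.1

Let $e_k^2=\|y_k-y_\sigma(x_k)\|^2+\|\hat y_k-y^*(x_k)\|^2$. For fixed $x$, both projected gradient steps contract by the factor $1-\frac1{4\kappa}$. Since $e_0\le2R+\sigma D$, we have $e_{K_0}\le\sigma D$.

Let $k\ge K_0$. Lemma 3.2 gives $e_{k+1}\le(1-\frac1{4\kappa})e_k+5\kappa\gamma\|G_k\|$. By convexity of the square,

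$$e_{k+1}^2\le\Big(1-\frac1{4\kappa}\Big)e_k^2+100\kappa^3\gamma^2\|G_k\|^2 .$$

Also $\|G_k-\nabla V(x_k)\|^2\le5L^2e_k^2$. Smoothness of $V$ and $5L\kappa\gamma\le1/4$ give

$$V(x_{k+1})\le V(x_k)-\frac\gamma2\|\nabla V(x_k)\|^2-\frac\gamma4\|G_k\|^2+\frac{5\gamma L^2}2e_k^2 .$$

Put $\Phi_k=V(x_k)+10\gamma L^2\kappa e_k^2$. Since $1000L^2\kappa^4\gamma^2\le1/4$, the last two inequalities imply

$$\Phi_{k+1}\le\Phi_k-\frac\gamma2\|\nabla V(x_k)\|^2.$$

By Lemma 3.2, $V(x_0)-\inf V\le\sigma(\Delta+\sigma C_{fy}D)$. Summing over $k$ gives

$$\mathbb E\Big\|\frac{\nabla V(\bar x)}\sigma\Big\|^2\le\frac{2(\Delta+\sigma C_{fy}D)}{\gamma\sigma K}+\frac{20L^2\kappa D^2}K=\frac{128L\kappa^2\Delta/\sigma+148L^2\kappa D^2}K .$$

Jensen's inequality and Proposition 3.3 finish the proof. ∎

## E. Route Map of the Lower Bound

The hard set is a product of two sets.

- The first contains $M\approx1/\delta$ chains of $n\approx\epsilon^{-2}$ linear constraints each. We call these chains *locks*.
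- The second is the epigraph of a convex function. It uses a binary tree to force the locks to be opened in sequence while keeping $\nabla_yf$ bounded.

The main difficulty is that Definition 2.3 averages Jacobians over a ball that can meet almost all constraints of a lock. Averaging could spread the gradient along the chain and make it small. We prevent this by giving the matrix of the chain alternating positive and negative row sums (Lemma H.3).

Appendix F builds the instance, and Appendix G studies the tree. Appendix H shows that every stationary point locates the last of about $Mn$ hidden objects. Appendix I shows that a projection reveals at most one new object.

Tridiagonal chains go back to Nesterov (2004). Hiding a chain by a random frame, and using a quadratic term to exclude distant points, follow Carmon et al. (2020). The sign rule in Lemma H.3 is an approximate form of C-stationarity (Scheel & Scholtes, 2000).

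## F. Construction of the Hard Instance

Notation from here on is independent of Appendices B–D. The letter $C$ denotes constants depending only on $\bar\eta$. The constants $c_1,c_2>0$ are chosen small relative to all of these.

Fix an integer $J\ge4$ and an even integer $n\ge4$. Put

$$M=2^J,\quad N=Mn+2M-1,\quad m=\lceil2\log_2N\rceil+5,$$

$$r_j=2^{j-J},\quad r=r_0,\quad\theta=c_1J^{-5},\quad\varsigma=c_2n^{-1/2}.$$

We assume that $\delta\le\theta r$. Four more parameters are chosen later, in this order: a small $\alpha$, a large radius $\bar R$, a large dimension $d$, and a large $\Lambda$.

Take a complete binary tree whose root has height $J$ and whose $M$ leaves have height $0$. The left and right children of a node $\nu$ are $\nu^-$ and $\nu^+$. Leaves are denoted by $\lambda$.

### F.1 The locks

Let $(e_{\lambda,i})$, for all leaves $\lambda$ and $1\le i\le n$, be a uniformly random orthonormal family in $\mathbb R^d$. For $w=(w^0,w^1,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^M$ and $x_w\in\mathbb R^d$, define

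$$\Gamma w=(5w^0+2w^1,\ 2w^0+w^1,\ t),\qquad Ex_w=(x_w,x_w,0).$$

The spectrum of $\Gamma$ lies in $[1/6,6]$.

Fix a leaf and drop its index. Put $e_0=e_{n+1}=0$, and let $\mathbf t$ be the coordinate vector of $t_\lambda$. For $0\le i\le n$, let $\bar a_i$ have $e_i-e_{i+1}$ in the component $w^{i\bmod2}$ and zero elsewhere. Over all leaves, the vectors $\bar a_i$ and $\mathbf t$ are mutually orthogonal. Also $\sum_iE^\top\bar a_i=0$.

The matrix $\Sigma=(\langle\bar a_i,\Gamma\bar a_l\rangle)_{i,l}$ is positive definite and tridiagonal. Its diagonal is $(5,2,10,2,\dots,10,2,5)$, and the entries next to the diagonal are $-2$. Let

$$\beta=\Sigma\mathbf 1=(3,-2,6,\dots,6,-2,3),\qquad a_i=\bar a_i+\varsigma\beta_i\mathbf t .$$

The set $\mathcal W$ is defined by $\|(w^0,w^1)\|\le\bar R$ and, for every leaf,

$$|t_\lambda|\le10r,\qquad|\langle a_i,w\rangle|\le120\varsigma r\quad(i<n),\qquad|\langle a_n,w\rangle|\le4r/\varsigma .\tag{3}$$

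Each lock has two linear outputs,

$$v_\lambda(w)=t_\lambda-\varsigma\langle\bar a_0,w\rangle,\qquad\tilde v_\lambda(w)=\varsigma\langle\bar a_n,w\rangle .$$

### F.2 The tree function

The variable $p$ consists of $2J+1$ blocks in $\mathbb R^m$. The root has its own block. At each height $j<J$, all left children share one block and all right children share another. We write $p_\nu$ for the block of $\nu$, and $p^{(l)}$ for the $l$-th block, whose height is $j(l)$.

A node $\nu$ of height $j$ has an independent *key* $k_\nu$, uniform in the ball of radius $12r_j$ about the origin of $\mathbb R^m$.

Fix four smooth functions on $\mathbb R$ with bounded derivatives:

- $b$ is nonincreasing, equals $1$ on $(-\infty,2]$, and equals $0$ on $[3,\infty)$.
- $\tilde b$ is nonincreasing with values in $[0,3]$. It is constant on $(-\infty,1]$, is zero on $[4,\infty)$, and has slope $-1$ on $[2,3]$.
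- $\chi$ is odd and nondecreasing, equals $0$ on $[-1,1]$, and equals $1$ on $[2,\infty)$.
- $\mathrm{sat}$ is the identity on $[-6,6]$, and $|\mathrm{sat}|\le7$.

Let $\rho_j(\cdot)=(r_j^2+\|\cdot\|^2)^{1/2}$ and $B_j=(134+30j)r_j$. For $\nu$ of height $j$, put

$$d_\nu=\|p_\nu-k_\nu\|/r_j,\qquad b_\nu=b(d_\nu),\qquad\tilde b_\nu=\tilde b(d_\nu),$$

$$\pi_\nu=\rho_j(p_\nu-k_\nu)-\rho_j(p_\nu)-12r_j\in[-24r_j,0].$$

We treat $v_\lambda,\tilde v_\lambda$ as free variables for now. For leaves and internal nodes respectively, define

$$\omega_\lambda=\chi(\tilde v_\lambda/r)^2,\qquad T_\lambda=\omega_\lambda\pi_\lambda+r\big[\mathrm{sat}(v_\lambda/r)+48\chi(\tilde v_\lambda/r)-55\big],$$

$$\omega_\nu=b_{\nu^-}b_{\nu^+},\qquad T_\nu=\omega_\nu\pi_\nu-B_{j-1}b_{\nu^-}-4r_{j-1}\tilde b_{\nu^-}.$$

Define weights by $W_{\rm root}=1$, $W_{\nu^-}=W_\nu(1-b_{\nu^-})$ and $W_{\nu^+}=W_\nu b_{\nu^-}$. The tree function is

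$$\Psi(p,v,\tilde v)=\sum_\nu W_\nu T_\nu+\sum_l\rho_{j(l)}(p^{(l)}).$$

It splits by scale as $\Psi=\sum_{j=0}^J\Psi_j+\sum_l\rho_J(p^{(l)})$, where

$$\Psi_j=\sum_{\nu\text{ of height }j}W_\nu T_\nu+1_{j<J}\sum_{l:\,j(l)\le j}(\rho_j-\rho_{j+1})(p^{(l)}).$$

### F.3 The bilevel problem

Let $\xi=(s,p,w')$, where $s=(s_0,\dots,s_J)$ and $w'$ has the same dimension as $w$. On $\mathcal D=\{\xi:|s_j|\le r_j\text{ for all }j,\ \|w'\|\le\bar R\}$, put

$$\Xi(\xi)=\theta\sum_js_j\Psi_j\big(p,v(w'),\tilde v(w')\big),\qquad\varphi(\xi)=\tfrac1{72}\|\xi\|^2+\Xi(\xi).$$

The variables of the problem are $x=(x_p,x_w)$ and $y=(w,\xi,\tau)$, with $\tau\in\mathbb R$. Define

$$\mathcal Y=\mathcal W\times\mathcal E,\qquad\mathcal E=\{(\xi,\tau):\xi\in\mathcal D,\ \varphi(\xi)\le\Lambda\tau\},$$

$$Q=\tfrac12\langle w-Ex_w,\Gamma^{-1}(w-Ex_w)\rangle+\tfrac12\|w'-w\|^2+\tfrac12\|p-x_p\|^2+\tfrac12\|s\|^2,$$

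$$g=Q-\tfrac1{72}\|\xi\|^2+\tfrac12(\tau+\Lambda)^2,\qquad f=-\sum_js_j+\theta\sum_l\rho_J(x_p^{(l)})+\frac\alpha2\|x\|^2 .$$

Neither objective depends on the keys or the frame. We divide $f$ by $J$ in Appendix J.

Since $\|w\|^2+\|w'\|^2\le3\|w\|^2+2\|w'-w\|^2$, the Hessian of $Q$ in $(w,\xi)$ is at least $I/18$. So Assumption 2.2 holds with $\mu_g=1/36$ and $L_g=C_{gxy}=8$. Convexity of $\mathcal E$ is proved in Appendix G.

The *short instance*, used for part (ii), has no locks. We delete $w,w',x_w$, set $n=0$ and $\varsigma=1$, and take $\omega_\lambda=1$ and $T_\lambda=\pi_\lambda$. All arguments below apply to it with the statements about locks omitted.

## G. Properties of the Tree Function

**Lemma G.1.** For $k=0,1,2$, we have $\|\nabla^k\Psi_j\|\le CJr_j^{1-k}$.

*Proof.* The bound holds for each $T_\nu$ of height $j$, and for the second sum in $\Psi_j$. Let $A_j^k$ be the sum of $\|\nabla^kW_\nu\|$ over nodes of height $j$. Then $A_j^0=1$, and the product rule gives

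$$A_j^1\le A_{j+1}^1+C/r_j,\qquad A_j^2\le A_{j+1}^2+CA_{j+1}^1/r_j+C/r_j^2 .$$

Summing geometric series gives $A_j^k\le Cr_j^{-k}$. Another use of the product rule proves the claim. ∎

Only $\Psi_0$ depends on $(v,\tilde v)$. Hence, on $\mathcal D$,

$$|\Xi|,\ \|\nabla_p\Xi\|\le C\theta J,\quad|\partial_{s_j}\Xi|\le C\theta Jr_j,\quad\|\nabla_{w'}\Xi\|\le C\theta Jr,\quad\|\nabla^2\Xi\|\le C\theta J^2 .\tag{4}$$

For small $c_1$, the function $\varphi$ is therefore $\frac1{72}$-strongly convex on $\mathcal D$ and at least $-1$. In particular, $\mathcal Y$ is closed and convex. It contains $0$.

**Lemma G.2.** If $\|\nabla_p\Psi\|<1/2$ at a point, then at this point either $d_{\rm root}<1$, or some leaf has $W_\lambda=1$ and $\omega_\lambda<1$.

*Proof.* Put $\psi_\lambda=T_\lambda$ and $\psi_\nu=(1-b_{\nu^-})\psi_{\nu^-}+b_{\nu^-}\psi_{\nu^+}+T_\nu$. Then $\psi_{\rm root}=\sum_\nu W_\nu T_\nu$. For $\nu$ of height $j$, we note three facts.

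- Since $B_j=2B_{j-1}+30r_j$, induction gives $\psi_\nu\in[-B_j,0]$.
- We have $\nabla_{p_\nu}\psi_\nu=\omega_\nu\nabla\pi_\nu$, which has norm at most $2$.
- If $W_\nu=1$, then $\psi_{\rm root}-\psi_\nu$ is constant as a function of the blocks of height below $j$.

Suppose that no leaf has $W_\lambda=1$ and $\omega_\lambda<1$. We show by induction on the height that $W_\nu=1$ implies $\omega_\nu=1$. Let $\nu$ be internal, of height $j$, with $W_\nu=1$. Write $\partial_\pm$ for the derivative in the block $p_{\nu^\pm}$, in the unit direction pointing away from $k_{\nu^\pm}$.

If $2\le d_{\nu^-}\le3$, then

$$\partial_-\Psi\ge\frac{b'(d_{\nu^-})}{r_{j-1}}\big(\psi_{\nu^+}-\psi_{\nu^-}+b_{\nu^+}\pi_\nu-B_{j-1}\big)+4-2-1\ge1,$$

because $b'$ and the bracket are both nonpositive.

If $d_{\nu^-}>3$, then $W_{\nu^-}=1$, so $\omega_{\nu^-}=1$ by induction. The gradient in this block is $\nabla\rho_{j-1}(p_{\nu^-}-k_{\nu^-})-4r_{j-1}\nabla\tilde b_{\nu^-}$. Hence $\partial_-\Psi\ge3/\sqrt{10}$.

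Both cases contradict the hypothesis, so $d_{\nu^-}<2$. Then $W_{\nu^+}=1$ and $\omega_{\nu^+}=1$. The gradient in $p_{\nu^+}$ is $\nabla\rho_{j-1}(p_{\nu^+}-k_{\nu^+})+\pi_\nu\nabla b_{\nu^+}$. Since $\pi_\nu b'\le0$ fails only in the favourable direction (both factors are nonpositive), $d_{\nu^+}\ge1$ would give $\partial_+\Psi\ge1/\sqrt2$. So $d_{\nu^+}<1$ and $\omega_\nu=1$.

Finally, $\omega_{\rm root}=1$ makes the gradient in the root block equal to $\nabla\rho_J(p_{\rm root}-k_{\rm root})$. This forces $d_{\rm root}<1$. ∎

## H. Stationary Points of the Hard Instance

Take $H\in\partial_\delta\mathcal P(z^*)$, and put $A=\nabla^2_{yy}g$ and $u=R_H\nabla_yf$. The corresponding element of $\bar\partial_\delta F(x)$ is $h+\alpha x$, where

$$h_p=\theta\nabla\sum_l\rho_J(x_p^{(l)})+u_p,\qquad h_w=E^\top\Gamma^{-1}u_w .$$

Lemma 3.1 gives $\|u\|,\|h\|\le C\sqrt J$. Thus $\|h+\alpha x\|\le1$ implies $\|x\|\le R_x:=C\sqrt J/\alpha$.

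Throughout this section, $\|x\|\le R_x$. The symbol $o(1)$ denotes terms that vanish as $\Lambda\to\infty$, uniformly in $x$, $H$, the keys and the frame. Stars denote components of $y^*(x)$.

### H.1 The lower-level solution

**Lemma H.1.** For sufficiently large $\bar R$, depending only on $R_x$, and sufficiently large $\Lambda$, we have $\|(w^*,\xi^*)\|\le\bar R-1$ and

$$|s_j^*|\le r_j/2,\qquad\|p^*-x_p\|\le C\theta J,\qquad\|w'^*-w^*\|\le C\theta Jr,\qquad|t_\lambda^*|\le5r .$$

*Proof.* Minimizing over $\tau$ gives $\tau=\varphi(\xi)/\Lambda$. So $(w^*,\xi^*)$ minimizes $Q+\Xi+\varphi^2/(2\Lambda^2)$ on $\mathcal W\times\mathcal D$. Comparison with the point $0$ gives

$$\|(w^*,\xi^*)\|^2\le C(\|x\|^2+\theta J),\tag{5}$$

which determines $\bar R$. The gradient of $\varphi^2/(2\Lambda^2)$ at the solution is $o(1)$. The optimality conditions in $s$, $p$ and $w'$, together with (4), give the next three bounds.

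Put $\phi=w'^*-w^*$. The optimality condition in $w$ is

$$w^*=Ex_w+\Gamma\Big(\phi-\sum_{\text{leaves}}\Big(\sum_i\mu_i^*a_i+\mu_t^*\mathbf t\Big)\Big),\qquad\mu_t^*t_\lambda^*\ge0 .$$

Fix a leaf and let $a=\varsigma\sum_i\bar a_i-\mathbf t$. Then $\|a\|\le2$, $E^\top a=0$, and $\langle a,\Gamma a_i\rangle=0$ for all $i$. Taking the inner product with $a$ gives

$$(1+\varsigma^2\mathbf 1^\top\Sigma\mathbf 1)\,t_\lambda^*+\mu_t^*=\varsigma\sum_i\langle a_i,w^*\rangle-\langle a,\Gamma\phi\rangle .$$

By (3), the right side has absolute value at most $120c_2^2r+4r+C\theta Jr\le5r$. The two terms on the left have the same sign, so $|t_\lambda^*|\le5r$. ∎

### H.2 The adjoint equation

Since $\mathcal Y$ is a product, $H=\mathrm{diag}(H_w,H_{\mathcal E})$, where each block is a $\delta$-approximate Jacobian of the projection onto its factor. We write finite convex combinations as expectations and mark their samples by $\circ$. Derivatives of $\Psi$ below are taken at $(p^*,v(w'^*),\tilde v(w'^*))$.

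**Lemma H.2.** We have $\|h_p-\theta\nabla_p\Psi\|\le\theta/100$. Moreover, $u_w=\hat u+o(1)$, where

$$\hat u=H_w\hat z,\qquad\hat z=\hat u+\eta(\zeta_{w'}-\Gamma^{-1}\hat u),\qquad\zeta_{w'}=\sum_\lambda(\zeta_\lambda\nabla v_\lambda+\tilde\zeta_\lambda\nabla\tilde v_\lambda).\tag{6}$$

Here $\|\zeta_{w'}\|\le1$. The numbers $\zeta_\lambda$ and $\tilde\zeta_\lambda$ are within $\theta/100$ of $\theta\,\partial\Psi/\partial v_\lambda$ and $\theta\,\partial\Psi/\partial\tilde v_\lambda$, respectively.

*Proof.* Let $\|z-z^*\|\le\delta$. Then $|z_\tau+\eta\Lambda|\le1$. The component $\xi$ of $\mathcal P(z)$ is within $\delta$ of $\xi^*$, so it is interior to $\mathcal D$. It satisfies

$$\xi+\Big(\frac{\varphi(\xi)}{\Lambda^2}-\frac{z_\tau}\Lambda\Big)\nabla\varphi(\xi)=z_\xi,\qquad\tau=\frac{\varphi(\xi)}\Lambda .$$

By the implicit function theorem, the projection onto $\mathcal E$ is smooth there, with Jacobian $\mathrm{diag}\big((I+\eta\nabla^2\varphi(\xi))^{-1},0\big)+o(1)$. Hence (2) gives $u_\xi=\mathbb Eu^\circ+o(1)$, where

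$$\big(I+\eta\nabla^2\varphi(\xi^\circ)\big)u^\circ=u_\xi+\eta(\nabla_yf-Au)_\xi,\qquad\|\xi^\circ-\xi^*\|\le\delta .$$

We have $\|u^\circ\|\le C\sqrt J$. By (4), any two samples $u^\circ$ differ by at most $C\theta J^{5/2}$.

Put $\zeta=-\mathbb E[\nabla^2\Xi(\xi^\circ)u^\circ]$, so that $\|\zeta\|\le C\theta J^{5/2}$. Average the last displayed equation. The terms arising from $\frac1{72}\|\xi\|^2$ cancel, and we obtain, up to $o(1)$,

$$u_s=-\mathbf 1+\zeta_s,\qquad u_p=\zeta_p,\qquad u_{w'}-u_w=\zeta_{w'} .$$

The $w$-part of (2) reads $u_w=H_w\big(u_w+\eta(u_{w'}-u_w-\Gamma^{-1}u_w)\big)$. Lemma 3.1, applied with the matrix $\Gamma^{-1}$, gives $u_w=\hat u+o(1)$ and $\|\hat u\|\le6\|\zeta\|$. Consequently every sample satisfies

$$\|u^\circ+(\mathbf 1,0,0)\|\le C\theta J^{5/2}.$$

Write $\Xi=\hat\Xi\circ\Pi$, where $\Pi\xi=(s,p,v(w'),\tilde v(w'))$ and $\hat\Xi=\theta\sum_js_j\Psi_j$. Then $\|\Pi\|\le2$ and $\|\nabla^2\hat\Xi\|\le C\theta J^2$. Thus $\zeta=\Pi^\top\hat\zeta$, with

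$$\hat\zeta=-\mathbb E\big[\nabla^2\hat\Xi(\Pi\xi^\circ)\Pi u^\circ\big]=\mathbb E\big[\nabla^2\hat\Xi(\Pi\xi^\circ)\big](\mathbf 1,0,0,0)+\mathcal O(\theta^2J^{9/2}).$$

The $(p,v,\tilde v)$-part of the main term is $\theta\,\mathbb E\sum_j\nabla\Psi_j$, evaluated at the samples. By Lemma G.1, moving the samples to $\xi^*$ changes it by at most $C\theta J\delta/r\le C\theta^2J$. Replacing $x_p$ by $p^*$ in the first term of $h_p$ also costs at most $C\theta^2J$. The total error is at most $C\theta^2J^5=Cc_1\theta\le\theta/100$. ∎

### H.3 A closed lock prevents stationarity

**Lemma H.3.** If some leaf has $W_\lambda=1$ and $\omega_\lambda<1$ at $\xi^*$, then $\|h_w\|\ge\varsigma\theta/20-o(1)$.

*Proof.* **Step 1: the force on the lock.** Lemma H.1 and (3) give $|v_\lambda(w'^*)|\le6r$. Hence $\partial\Psi/\partial v_\lambda=1$. Also $\partial\Psi/\partial\tilde v_\lambda=\chi'\cdot(48+2\chi\pi_\lambda/r)\in[0,C]$. By Lemma H.2,

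$$|\zeta_\lambda-\theta|\le\theta/100,\qquad-\theta/100\le\tilde\zeta_\lambda\le C\theta .$$

Since $\omega_\lambda<1$, we have $|\tilde v_\lambda(w'^*)|<2r$, and so $\varsigma|\langle a_n,w^*\rangle|<3r$. Therefore the last constraint of this lock, the bound on $t_\lambda$, and the ball constraint are all inactive within distance $\delta$ of $w^*$.

**Step 2: a sign rule.** The projection onto a polyhedron is piecewise affine. Its linear parts are orthogonal projectors onto complements of sets of active normals. So $H_w=\mathbb EH^\circ$ for such projectors.

Both $\Gamma$ and every $H^\circ$ preserve the subspace $\mathrm{span}(e_1,\dots,e_n)^2\times\mathbb R\mathbf t$ of this lock. We restrict (6) to it. There, $H^\circ$ projects onto $\{a_i:i\in I^\circ\}^\perp$ for some $I^\circ\subseteq\{0,\dots,n-1\}$, and Lemma 3.1 gives $\|\hat z\|\le C\theta$.

Write $H^\circ\hat z=\hat z-\eta\sum_i\mu_i^\circ a_i$, with $\mu^\circ$ supported on $I^\circ$. The Gram matrix of the $a_i$ is at least $I$, so $\|\mu^\circ\|\le C\theta$. With $\mu=\mathbb E\mu^\circ$, we get

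$$\Gamma^{-1}\hat u=\zeta_\lambda(\mathbf t-\varsigma\bar a_0)+\varsigma\tilde\zeta_\lambda\bar a_n-\sum_i\mu_ia_i,\qquad\mu_n=0 .\tag{7}$$

For $i\in I^\circ$, the identity $\langle a_i,H^\circ\hat z\rangle=0$ becomes

$$\langle a_i,\hat u\rangle=\eta\|\bar a_i\|^2(\mu_i^\circ-\mu_i)+\eta\varsigma^2\beta_i\,\beta^\top(\mu^\circ-\mu).$$

The last term is at most $Cc_2\varsigma\theta\le\varsigma\theta/100$ in absolute value. If $\mu_i>0$, some sample has $\mu_i^\circ\ge\mu_i>0$, and then $i\in I^\circ$. The case $\mu_i<0$ is symmetric. Hence

$$\mu_i>0\ \Rightarrow\ \langle a_i,\hat u\rangle\ge-\frac{\varsigma\theta}{100},\qquad\mu_i<0\ \Rightarrow\ \langle a_i,\hat u\rangle\le\frac{\varsigma\theta}{100}.\tag{8}$$

**Step 3: a forced jump.** By (7), the coordinate $\hat u_t=\langle\mathbf t,\hat u\rangle$ equals $\zeta_\lambda-\varsigma\beta^\top\mu$. So $|\hat u_t-\zeta_\lambda|\le\theta/100$. Define $q_0,\dots,q_n$ by

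$$\varsigma\theta q_i=\varsigma\hat u_t-\mu_i-\varsigma\zeta_\lambda1_{i=0}+\varsigma\tilde\zeta_\lambda1_{i=n}.$$

Then (7) reads $\Gamma^{-1}\hat u=\hat u_t\mathbf t+\varsigma\sum_i(\theta q_i-\hat u_t)\bar a_i$. Since $\beta=\Sigma\mathbf 1$, it follows that

$$\langle a_i,\hat u\rangle=\varsigma\theta(\Sigma q)_i,\qquad\langle e_i,E^\top\Gamma^{-1}\hat u\rangle=\varsigma\theta(q_i-q_{i-1}).$$

It suffices to show that $|q_i-q_{i-1}|>0.05$ for some $i$. Suppose not.

Since $\mu_n=0$, we have $q_n\ge0.97$. If $q_0>0.1$, then $\mu_0<0$, while $(\Sigma q)_0=5q_0-2q_1\ge3q_0-0.1>0.2$. This contradicts (8), so $q_0\le0.1$.

The values at odd indices thus go from at most $0.15$ to at least $0.92$, in steps of at most $0.1$. Some odd $i$ therefore has $q_i\in[0.4,0.6]$. For this index $\mu_i=\varsigma(\hat u_t-\theta q_i)>0$, but

$$(\Sigma q)_i=2q_i-2q_{i-1}-2q_{i+1}\le-2q_i+0.2\le-0.6 .$$

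This contradicts (8). ∎

### H.4 Stationary points locate the root key

**Lemma H.4.** There is $B_*\ge1$, depending only on $J$, $n$ and $\bar\eta$, such that $\langle h,x\rangle\ge-B_*$ for sufficiently large $\Lambda$.

*Proof.* Consider a block with $\|x_p^{(l)}\|\ge100$. All functions $b_\nu,\tilde b_\nu$ of this block vanish near $p^*$. The gradient of $\Psi$ in this block is then a convex combination of vectors $\nabla\rho_{j(l)}(p^{*(l)}-k)$ with $\|k\|\le12$. Each has inner product at least $\|x_p^{(l)}\|/2$ with $x_p^{(l)}$. By Lemma H.2, the block contributes a nonnegative amount to $\langle h,x\rangle$. Every other block contributes at least $-C\sqrt J$.

For the locks, $\nabla_wg=\Gamma^{-1}(w^*-Ex_w)-\phi$, where $\phi=w'^*-w^*$. Therefore

$$\langle h_w,x_w\rangle=\langle\Gamma^{-1}\hat u,w^*\rangle-\langle\hat u,\phi\rangle-\langle\hat z,H_w\nabla_wg\rangle+o(1).$$

The vectors $\hat u$, $\hat z$ and $\phi$ have norm at most $C$. By (P3), $\|H_w\nabla_wg\|\le\delta/\eta$. This bounds the second and third terms.

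The ball constraint is inactive within distance $\delta$ of $w^*$. So $\Gamma^{-1}\hat u=\zeta_{w'}-\eta^{-1}(I-H_w)\hat z$ lies in the span of the orthogonal vectors $\bar a_i,\mathbf t$ of all locks. By (3), the component of $w^*$ in this span is bounded in terms of $J$, $n$ and $c_2$. This bounds the first term. ∎

We now set $\hat\epsilon=\varsigma\theta/100$ and $\alpha=\hat\epsilon^2/(2B_*)$.

**Proposition H.5.** For sufficiently large $\Lambda$, the root block of every $(\delta,\hat\epsilon)$-stationary point is within distance $2$ of $k_{\rm root}$.

*Proof.* Let $\|h+\alpha x\|\le\hat\epsilon$. Then $\|x\|\le R_x$, and Lemma H.4 gives $\|h\|^2\le\hat\epsilon^2+2\alpha B_*=2\hat\epsilon^2$. So $\|h\|\le\varsigma\theta/70$.

Lemma H.2 gives $\|\nabla_p\Psi\|<1/2$. Lemma H.3 excludes the second alternative of Lemma G.2. Hence $\|p^*_{\rm root}-k_{\rm root}\|<1$, and $\|p^*-x_p\|\le1$ finishes the proof. ∎

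## I. Information Revealed by a Projection

List the nodes in post-order: left subtree, right subtree, then the node. For a leaf, record $e_{\lambda,1},\dots,e_{\lambda,n},k_\lambda$. For an internal node, record its key. This gives $N$ *secrets*, the last being $k_{\rm root}$. Let $\mathcal F_i$ be generated by the algorithm's random seed and the first $i$ secrets.

We use two estimates for secrets with index above $i$.

- A key of height $j$ is within $6r_j$ of a given $\mathcal F_i$-measurable point with probability at most $2^{-m}$, by comparing volumes.
- A frame vector $e$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-N$. For $\mathcal F_i$-measurable $a$, Chebyshev's inequality gives $|\langle e,a\rangle|\le d^{-1/4}\|a\|$ except with probability $\sqrt d/(d-N)$.

**Lemma I.1.** Let $d$ be sufficiently large, independently of $\Lambda$, and let $0\le i<N$. For every $\mathcal F_i$-measurable query $z$, there is an $\mathcal F_{i+1}$-measurable point that equals $\mathcal P(z)$ except with probability at most $N2^{-m}+CN\sqrt d/(d-N)$.

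*Proof.* We treat the two factors separately and discard the exceptional events of the estimates above.

**The factor $\mathcal W$.** Keep the ball constraint, the bounds on $t$, and those constraints whose vector $\bar a$ involves one of the first $i$ secrets. Drop the others. The relaxed set depends only on the first $i+1$ secrets.

Let $\bar z$ and $\bar w$ be the $(w^0,w^1)$-parts of the query and of its projection onto the relaxed set. The optimality conditions give

$$(1+\mu')\bar w=\bar z-\sum_{\rm kept}\mu_l\bar a_l,\qquad\mu'\ge0 .$$

Let $z^\perp$ be obtained from $\bar z$ by removing, in both halves, the components along frame vectors among the first $i$ secrets. If secret $i+1$ is a frame vector, removing it as well leaves norm at least $\|z^\perp\|/2$. These removals annihilate all kept vectors. Hence $(1+\mu')\bar R\ge\|z^\perp\|/2$.

A dropped vector $\bar a$ is orthogonal to all kept ones and involves only secrets with index above $i$. Therefore

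$$|\langle\bar a,\bar w\rangle|=\frac{|\langle\bar a,z^\perp\rangle|}{1+\mu'}\le4\bar Rd^{-1/4}\le60\varsigma r .$$

Also $|\varsigma\beta_lt_\lambda|\le60\varsigma r$. So all dropped constraints hold, and the relaxed projection is the projection onto $\mathcal W$.

**The factor $\mathcal E$.** Define $\varphi_i$ from $\varphi$ by deleting the secrets with index above $i$. For such keys, replace $b_\nu,\tilde b_\nu,\pi_\nu$ by $0$. In $v$ and $\tilde v$, replace such frame vectors by $0$. The proof of Lemma G.1 still applies, so $\varphi_i$ is $\frac1{72}$-strongly convex on $\mathcal D$.

Let $\xi_i$ be the $\xi$-part of the projection of $(z_\xi,z_\tau)$ onto the set defined by $\varphi_i$. It minimizes $\frac12\|\xi-z_\xi\|^2+\ell_i\varphi_i(\xi)$ on $\mathcal D$, where

$$\ell_i=\Lambda^{-1}\big(\varphi_i(\xi_i)/\Lambda-z_\tau\big)_+ .$$

Define $\xi_{i+1}$ and $\ell_{i+1}$ in the same way from $\varphi_{i+1}$.

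Let $j$ be the height of the node that owns secret $i+1$. This secret affects only the functions $\Psi_{j'}$ with $j'\le j+1$. Hence $S:=\sup_{\mathcal D}|\varphi_{i+1}-\varphi_i|\le C\theta Jr_j^2$. Adding the strong convexity inequalities at the two minimizers gives

$$\Big(1+\frac{\ell_i+\ell_{i+1}}{144}\Big)\|\xi_{i+1}-\xi_i\|^2\le(\ell_i+\ell_{i+1})S-(\ell_i-\ell_{i+1})\big(\varphi_i(\xi_i)-\varphi_{i+1}(\xi_{i+1})\big).$$

The subtracted product is nonnegative by the formula for $\ell_i$. So $\|\xi_{i+1}-\xi_i\|\le12\sqrt S\le r_j/4$.

We claim that, at $\xi_{i+1}$:

- $d_\nu>4$ for every key with index above $i$;
- $|\tilde v_\lambda|<r$ whenever $e_{\lambda,n}$ has index above $i$.

For indices above $i+1$, apply the two estimates to the $\mathcal F_{i+1}$-measurable point $\xi_{i+1}$, using $\bar Rd^{-1/4}\le r/4$. For index $i+1$, apply them to $\xi_i$ and use the distance bound just proved.

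Thus all the corresponding gates $b_\nu$, $\tilde b_\nu$ and $\chi(\tilde v_\lambda/r)$ vanish near $\xi_{i+1}$. Outside these gates, secrets appear in $\varphi$ in only two ways. A key appears in $\pi_\nu$, multiplied by $W_\nu\omega_\nu$. The vector $e_{\lambda,1}$ appears in $\mathrm{sat}(v_\lambda/r)$, multiplied by $W_\lambda$.

Except for the very first secret, this multiplier contains a gate of the immediately preceding secret:

- For an internal key, the gate is $b_{\nu^+}$.
- For a leaf key that follows a lock, it is $\chi(\tilde v_\lambda/r)$.
- For the first secret of a leaf, it is $b_{\nu^-}$, where $\nu$ is the node whose right subtree begins with that leaf.

So these terms vanish near $\xi_{i+1}$ for all secrets with index at least $i+2$, in both $\varphi$ and $\varphi_{i+1}$. The two functions therefore agree near $\xi_{i+1}$. The two convex sets coincide near the computed projection, which is consequently also the projection onto $\mathcal E$.

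A union bound over the secrets gives the stated probability. ∎

## J. Proof of Theorem 4.3

Consider an algorithm making at most $N-1$ projections. Simulate it using the answers from Lemma I.1. By induction, its simulated output is $\mathcal F_{N-1}$-measurable, and hence independent of $k_{\rm root}$. Its root block is within distance $2$ of that key with probability at most $2^{-m}$.

By Proposition H.5 and a union bound, the real run returns a $(\delta,\hat\epsilon)$-stationary point with probability at most

$$N^22^{-m}+CN^2\frac{\sqrt d}{d-N}\le\frac1{10}$$

for sufficiently large $d$.

Now divide $f$ by $J$. This divides $\bar\partial_\delta F$ by $J$ and gives $L_f,C_{fy}\le1$. We have $|\sum_js_j|\le2$, and the $x$-part of $f$ is minimized at $0$. So $F(0)-\inf F\le4/J\le1$. Inequality (5) and $\tau^*=o(1)$ give $\|y^*(0)\|\le1$. The lower bound of $N-1$ projections therefore holds whenever

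$$\delta\le c_1J^{-5}2^{-J},\qquad\epsilon\le\frac{c_1\varsigma}{100J^6}.$$

Choose the largest $J$ satisfying the first inequality. For small $c$, we have $4\le J\le\log_2(1/\delta)$ and $M\ge c'\delta^{-1}\ln^{-5}(1/\delta)$, where $c'>0$ depends only on $\bar\eta$.

For part (i), choose the largest even $n$ satisfying the second inequality with $\varsigma=c_2n^{-1/2}$. The assumption on $\epsilon$ gives $n\ge4$ and $n\ge c''\epsilon^{-2}\ln^{-12}(1/\delta)$, with $c''>0$ depending only on $\bar\eta$. Hence

$$N-1\ge Mn\ge c\,\delta^{-1}\epsilon^{-2}\ln^{-17}(1/\delta).$$

For part (ii), use the short instance. The second inequality holds with $\varsigma=1$, and $N-1\ge M$. Here $m=\mathcal O(J)$, so $d_1=(2J+1)m$ and $d_2=d_1+J+2$ are both $\mathcal O(\ln^2(1/\delta))$. ∎
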